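\documentclass[10pt,a4paper]{article}
\usepackage[hmargin=2cm,vmargin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,tabularx,array}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\RL}{\operatorname{RL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tl}{\tilde\lambda}

\begin{document}
\title{What does it cost not to know the number of intervals?\\
The price of adaptation in online learning of unions of intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
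Daga and Ramu found the exact optimal mistake bound for unions of $j$ intervals on $m$ points. Their learner has to be told $j$. We ask how many more mistakes are needed when $j$ is not given. For deterministic learners the answer is one per interval. The nearest-neighbour rule is always within $j$ of the optimum, and every deterministic learner is at least $j-1$ above it for some $j$ in each range $[a,6a]$ below $(m+1)/4$. If the learner is promised that $a\le j\le b$, the price in the worst case over $m$ is $\min\{1,2(b-a)/(b+a)\}$ mistakes per interval, up to an additive constant. A promise with $b\ge3a$ is therefore of no help. For randomised learners the worst-case price falls to $\Theta(\sqrt j)$, however large $m$ is. To prove this we compute the randomised Littlestone dimension of unions of $j$ intervals exactly, for all $j$ and $m$. The case $j=1$ proves a conjecture of Daga and Ramu. The deterministic bounds come from a gap potential and a game on a grid, and the randomised bounds from a counting identity for randomly shifted dyadic blocks.
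\end{abstract}

\noindent\textbf{Keywords:} Online learning; Littlestone dimension; Model selection; Nearest neighbour; Randomised learners

\section{Introduction}

A rule on an ordered attribute often marks several bands of values as positive. A system that learns such a rule from a stream usually knows the resolution of the attribute, but it seldom knows how many bands there are. One would like its number of mistakes to be nearly as small as if that number had been supplied.

When the number is supplied, the best guarantee is the Littlestone dimension \cite{littlestone}. Daga and Ramu \cite{dr} computed it exactly for unions of $j$ intervals on $m$ points. Their optimal learner pairs neighbouring points recursively and stops at a depth determined by $m/j$. The nearest-neighbour rule needs no such parameter, and its known bound has the same leading term $2j\lg(m/j)$ \cite{hlp}. Any cost of not knowing $j$ thus lies in the lower-order terms, where it can be seen only against an exact benchmark.

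We determine this cost. Deterministic learners pay one mistake per interval, and the nearest-neighbour rule pays no more. A learner that pays less throughout a range of $j$ can gain at most one mistake there over a pairing learner of some fixed depth. Randomised learners pay only $O(\sqrt j)$, and this order is necessary when $(m+1)/j$ is close to one of $4,8,16,\dots$. The randomised benchmark was not known exactly even for one interval, so we compute it as well.

\paragraph{Notation.} Fix $m\ge1$, write $\lg=\log_2$ and $y^+=\max(y,0)$, and put
\[
x=m+1,\qquad L=\lfloor\lg x\rfloor,\qquad n_h=\lfloor x/2^h\rfloor,\qquad \mu_h=x/2^{h+2}.
\]
\begin{itemize}[leftmargin=*]
\item $U_j(m)$ is the class of unions of at most $j$ intervals of $\{1,\dots,m\}$, with $U_0(m)=\{\emptyset\}$.
\item In each round the adversary presents a new point. The learner predicts $p\in[0,1]$, sees the label $y$ and makes $|p-y|$ expected mistakes. A \emph{deterministic} learner has $p\in\{0,1\}$. Learners know $m$.
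\item For a given learner, $M(j)$ is its largest total on a sequence consistent with a member of $U_j(m)$.
\item $d_j=\Ldim(U_j(m))$ and $\rho_j=\RL(U_j(m))$ are the Littlestone and randomised Littlestone dimensions. They are the least values of $M(j)$ over deterministic and over randomised learners \cite{littlestone,fhmm}.
\end{itemize}
The letters $a,b,j$ denote integers. We add two virtual points $0$ and $x$, both labelled $0$ from the start.

\paragraph{Main results.} The \emph{nearest-neighbour rule} predicts the label of a closest labelled point, with ties broken arbitrarily.

\begin{theorem}\label{thm:det}
\begin{enumerate}[label=(\alph*)]
\item The nearest-neighbour rule has $M(j)\le d_j+j$ for every $j\ge1$.
\item If $a\ge1$ and $6a\le x/4$, every deterministic learner has $M(j)\ge d_j+j-1$ for some $j\in[a,6a]$.
\end{enumerate}
\end{theorem}

Part (b) follows from a statement about all deterministic learners. For $0\le t\le L$ let
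\[
F_t(j)=(2t+1)j+\lceil n_t/2\rceil-1 .
\]
The pairing learner of depth $t$ has $M(j)\le F_t(j)$ for all $j$ (Lemma~\ref{lem:pair}).

\begin{theorem}[Dichotomy]\label{thm:dich}
Let $1\le a\le b\le x/4$. Every deterministic learner satisfies at least one of the following.
\begin{enumerate}[label=(\roman*)]
\item $M(j)\ge d_j+j-1$ for some $j\in[a,b]$.
\item There is one depth $t<L$ such that $M(j)\ge F_t(j)-1$ for all $j\in[a,b]$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:range}
Let $1\le a\le b$ and $c=\min\{1,\,2(b-a)/(b+a)\}$. For every $m$, some deterministic learner has $M(j)\le d_j+cj+1$ for all $j\in[a,b]$. For infinitely many $m$, every deterministic learner has $M(j)\ge d_j+cj-3$ for some $j\in[a,b]$.
\end{corollary}

\paragraph{Randomised learners.} For $n\ge1$ let $Z_n$ be the number of runs of ones in $n-1$ independent fair bits, so that $\Pr[Z_n=r]=2^{1-n}\binom n{2r}$. For $0\le h\le L$ let $X_h\in\{n_h,n_h+1\}$ be a random variable with mean $x/2^h$, independent of the bits, and put
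\[
p_{h,r}=\Pr[Z_{X_h}\ge r].
\]

\begin{theorem}\label{thm:rl}
For all $m\ge1$ and $j\ge0$,
\[
\RL(U_j(m))=\sum_{h=0}^{L}\E\min(j,Z_{X_h})=\sum_{h=0}^{L}\sum_{r=1}^{j}p_{h,r}.
\]
\end{theorem}

The first values are below. The row $j=1$ agrees with the values found by exact computation in \cite{dr}.
\[
\begin{array}{|c|c|c|c|c|c|c|c|}
\hline
m&1&2&3&4&5&6&7\\ \hline
\rho_1&1/2&1&11/8&27/16&63/32&139/64&303/128\\ \hline
\rho_2&1/2&1&3/2&2&79/32&185/64&209/64\\ \hline
\end{array}
\]

\begin{theorem}\label{thm:rand}
\begin{enumerate}[label=(\alph*)]
\item For every $m$, some randomised learner has $M(j)\le\rho_j+12\sqrt j$ for all $j\ge0$.
\item For every $h\ge0$ such that $\mu_h$ exceeds an absolute constant, every randomised learner has $M(j)\ge\rho_j+0.28\sqrt j$ for some $j\in[0.99\mu_h,1.01\mu_h]$.
\end{enumerate}
\end{theorem}

On short ranges we also obtain the leading constant. For $0\le a\le b$ let $\Pi(a,b)$ be the least $c$ such that some randomised learner has $M(j)\le\rho_j+c$ for all $j\in[a,b]$.

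\begin{theorem}\label{thm:window}
With $\gamma_h=\sum_{r=a+1}^{b}p_{h,r}(1-p_{h,r})$,
\[
\max_{0\le h\le L}\gamma_h-\tfrac18\ \le\ \Pi(a,b)\ \le\ \sum_{h=0}^L\gamma_h .
\]
Let $m,h,a,b$ vary so that $\mu_h\to\infty$, $a/\mu_h\to\theta_1$ and $b/\mu_h\to\theta_2$, where $\frac12<\theta_1<\theta_2<2$. If $\theta_1<1<\theta_2$, then $\Pi(a,b)\sim\sqrt{\mu_h/(4\pi)}$. If $\theta_2<1$, then $\Pi(a,b)\to0$.
\end{theorem}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} states what we use from it. Sections~\ref{sec:nn} to~\ref{sec:impl} treat deterministic learners. Section~\ref{sec:rl} proves Theorem~\ref{thm:rl}, and Section~\ref{sec:price} applies the same tools to Theorems~\ref{thm:rand} and~\ref{thm:window}. Section~\ref{sec:conc} lists what remains open.

\section{Related work}\label{sec:related}

Table~\ref{tab:comp} compares the closest results with ours.

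\begin{table}[!htbp]
\centering\footnotesize
\caption{The closest earlier results.}\label{tab:comp}
\begin{tabularx}{\textwidth}{|l|Y|Y|Y|}
\hline
\textbf{Work}&\textbf{Setting}&\textbf{Finding}&\textbf{Added here}\\ \hline
Daga, Ramu \cite{dr}&Unions of $j$ intervals, $j$ known&$d_j$ exactly; $\rho_1$ to within $0.64$&Unknown $j$; $\rho_j$ exactly\\ \hline
Herbster et al.\ \cite{hlp}&Paths, unknown number of switches&Nearest neighbour meets a halving bound&A smaller bound, and its optimality\\ \hline
Cesa-Bianchi et al.\ \cite{cgv}&Labelled trees&Optimal up to constant factors&Additive terms on a path\\ \hline
Filmus et al.\ \cite{fhmm}&Randomised learners&$\RL$ is the optimum; adaptation to label noise&Adaptation to $j$ at a cost independent of $m$\\ \hline
\end{tabularx}
\end{table}

\subsection{Exact bounds for intervals}

Besides the formula for $d_j$, we take three ideas from \cite{dr}: the two types of gap, the pairing of points through representatives, and the greedy order of cuts. That paper shows that the greedy order gives a lower bound on $\rho_1$ and conjectures that it is optimal (Conjecture~31). It also asks for $\rho_j$ when $j\ge2$. Theorem~\ref{thm:rl} and Remark~\ref{rem:conj} settle both.

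\subsection{Prediction on paths and trees}

Herbster, Lever and Pontil \cite{hlp} showed that the nearest-neighbour rule on a path implements a weighted halving algorithm. With $x$ edges and $k$ label changes it makes at most $k\lg(x/k)+k/\ln2+1$ mistakes. For $k=2j$ and $x>4j$ this bound exceeds $d_j$ by more than $1.88j$, by \cite[Corollary~5]{dr}. Cesa-Bianchi, Gentile and Vitale \cite{cgv} gave a learner for every tree that is optimal up to a constant factor. Neither result decides whether a single learner can attain $d_j+o(j)$ for all $j$.

\subsection{Adaptation and randomised prediction}

Online model selection is commonly done by aggregating one learner per class; see \cite{fkms}. Filmus, Hanneke, Mehalel and Moran \cite{fhmm} adapt in this way to an unknown number $k$ of wrong labels. Their overhead is $O(\sqrt{M\log((k+1)\log M)})$, where $M$ is the optimum for known $k$. In our problem an overhead of order $\sqrt{\rho_j}$ would grow with $m$. Our Lemma~\ref{lem:dual} is their analysis of the randomised Standard Optimal Algorithm with a terminal payoff added. Testing a proposed bound against random labels goes back to Cover \cite{cover}. Randomly shifted dyadic partitions are a standard tool in geometric approximation \cite{arora}.

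\subsection{Research gaps and contributions}

We know of no earlier lower bound on the cost of not knowing $j$. The new arguments are the grid game of Section~\ref{sec:grid}, which compares an arbitrary learner with a pairing learner, and the identity of Lemma~\ref{lem:blocks}. The identity shows that pairing loses nothing against random labels once the pairs are shifted at random.

\section{Preliminaries}\label{sec:prelim}

Two consecutive labelled points $z<z'$ bound a \emph{gap} of \emph{length} $z'-z$. The gap is \emph{mixed} if their labels differ and \emph{plain} otherwise; these are types $A$ and $B$ of \cite{dr}. A partial labelling has an even number $2J$ of mixed gaps, where $J$ is its number of runs of ones. It extends to a member of $U_j(m)$ if and only if $J\le j$. A new label splits a mixed gap into one gap of each type, and a plain gap into two gaps of the same type.

\begin{lemma}[Pairing learners]\label{lem:pair}
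For each $0\le t\le L$ there is a deterministic learner with $M(j)\le F_t(j)$ for all $j$.
\end{lemma}
\begin{proof}
For $t=0$, predict $0$ at odd points and $1$ at even points. There are $\lceil x/2\rceil-1$ pairs $(2i-1,2i)$ in the domain. A pair causes two mistakes only if a run of ones ends at its odd point. An unpaired last point causes a mistake only if a run ends there. Hence $M(j)\le\lceil x/2\rceil-1+j$.

For $x\ge2$, the proof of \cite[Lemma~20]{dr} converts any learner for size $\lfloor x/2\rfloor$ into a learner for size $x$ whose $M(j)$ is larger by at most $2j$. It runs the given learner on one representative of each block of neighbouring points and copies that label within the block, so it does not use $j$. Apply it $t$ times to the learner above for size $n_t$.
\end{proof}

By \cite[Corollary~5]{dr}, $d_j=\max\{d:Q(d)\le x\}$ for $j\ge1$, where
\[
Q(d)=\max(d+1,\,2d-2j+1)\quad(d\le3j),\qquad Q(3j+2jt+i)=(4j+2i+1)2^t\quad(t\ge0,\ 0\le i<2j).
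\]
Solving for $d$ gives the first two statements below, and Lemma~\ref{lem:pair} then gives the third.

\begin{fact}\label{fact:d}
Let $j\ge1$. If $x<4j$, then $d_j=\min\{m,F_0(j)\}$. If $4j\le n_t<8j$, then $d_j=F_t(j)$. In all cases,
\[
d_j=\min\{m,F_0(j),\dots,F_L(j)\}.
\]
\end{fact}

\section{The nearest-neighbour learner}\label{sec:nn}

\begin{proposition}\label{prop:nn}
For every integer $h\ge0$, the nearest-neighbour rule has $M(j)\le2hj+(n_h-1)^+$.
\end{proposition}
\begin{proof}
\emph{The potential.} Measure lengths in units of $2^h$. Give a mixed gap of length $y$ the weight $\alpha(y)$ and a plain gap the weight $\beta(y)$, where
\[
\alpha(y)=\begin{cases}\lfloor\lg y\rfloor,&y<1,\\ y-1,&y\ge1,\end{cases}\qquad\qquad\beta(y)=(y-1)^+ .
\]
Both functions are nondecreasing, and $\alpha(y)\le y-1\le\beta(y)$. Let $\Phi$ be the total weight. Suppose a point splits its gap into parts of lengths $u\le v$, and the learner copies the neighbour at distance $u$.

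\emph{Correct prediction.} The part $u$ is plain and the part $v$ has the type of the old gap. If $u\le1$, then $\beta(u)=0$ and $\Phi$ does not increase, by monotonicity. If $u>1$, the weight $u+v-1$ becomes $u+v-2$.

\emph{Mistake in a plain gap.} Both parts are mixed, and $\alpha(u)+\alpha(v)\le u+v-2\le\beta(u+v)-1$.

\emph{Mistake in a mixed gap.} The part $u$ is mixed and the part $v$ is plain. If $v\ge1$, then $\alpha(u)+\beta(v)\le u+v-2=\alpha(u+v)-1$. If $v<1$, then $2u\le u+v<2$, so
\[
\alpha(u)+\beta(v)=\lfloor\lg u\rfloor\le\lfloor\lg(u+v)\rfloor-1\le\alpha(u+v)-1 .
\]

\emph{Conclusion.} The potential never increases, and each mistake lowers it by at least $1$. It starts at $(x/2^h-1)^+$. It stays at least $-2hj$, because there are at most $2j$ mixed gaps and each has length at least $2^{-h}$. The claim follows since the number of mistakes is an integer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}(a)]
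For $0\le t\le L$ we have $(n_{t+1}-1)^+\le\lceil n_t/2\rceil-1$. Taking $h=t+1$ gives $M(j)\le F_t(j)+j$. Also $M(j)\le m$, so Fact~\ref{fact:d} applies.
\end{proof}

\section{From a grid game to the dichotomy}\label{sec:grid}

Fix a deterministic learner. To \emph{force} a point is to present it and give the label opposite to the prediction.

\begin{lemma}[Adversary moves]\label{lem:moves}
\begin{enumerate}[label=(\alph*)]
\item In a mixed gap of length at least $2^h$, the adversary can obtain $h$ mistakes without changing $J$.
\item For $h\ge1$, in two plain gaps of length at least $2^h$ each, it can obtain $2h-1$ mistakes while raising $J$ by one.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Force a midpoint and continue in the mixed half.

(b) Force a midpoint of the first gap. If its halves are plain, present a midpoint of the second gap with the label opposite to its ends. Either way there has been a mistake, and there are two new mixed gaps of length at least $2^{h-1}$. Apply (a) to both.
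\end{proof}

For $1\le h\le L$, the \emph{grid game of level $h$} starts from the empty history and forces the points $2^h,2\cdot2^h,\dots,(n_h-1)2^h$ in this order. It causes $n_h-1$ mistakes and leaves $n_h$ gaps of length at least $2^h$. Let $2j_h$ be the number of these gaps that are mixed. The number $j_h\le n_h/2$ is determined by the learner. The next two lemmas exploit a small and a large value of it.

\begin{lemma}[Few mixed gaps]\label{lem:low}
If $j_h\le j\le n_h/2$, then $M(j)\ge F_{h-1}(j)+j_h-1$.
\end{lemma}
\begin{proof}
After the grid game, use move (a) in every mixed gap. There are $n_h-2j_h\ge2(j-j_h)$ plain gaps, so move (b) can be used $j-j_h$ times. The result has $J=j$, and the number of mistakes is at least
\[
n_h-1+2hj_h+(2h-1)(j-j_h)=(2h-1)j+n_h+j_h-1 .
\]
Finally, $n_h\ge\lceil n_{h-1}/2\rceil-1$.
\end{proof}

\begin{lemma}[Many mixed gaps]\label{lem:high}
If $n_h/4<j<j_h$, then $M(j)\ge F_h(j)-1$.
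\end{lemma}
\begin{proof}
\emph{Where to stop.} In the grid game the label changes at least $2j_h-1>2j$ times before the last gap. For $0\le i\le j$ let $z_i=(n_h-R_i)2^h$ be the point at which it changes for the $2i$-th time, with $z_0=0$. Each $z_i$ has label $0$, and
\[
R_0=n_h,\qquad R_{i+1}\le R_i-2,\qquad R_j\ge1 .
\]
The integer $R_i-4(j-i)$ is negative at $i=0$, is positive at $i=j$, and rises by at most $2$ per step. Choose $i$ at which it is $0$ or $1$, and put $s=j-i$.

\emph{The adversary.} Stop the grid game just after $z_i$, with $n_h-R_i\ge n_h-4s-1$ mistakes so far. Move (a) gives $2ih$ more. The gap from $z_i$ to $x$ has both ends labelled $0$ and length at least $4s2^h$, and $s$ intervals remain available. If $s\ge1$, the adversary obtains there
\[
\Ldim\bigl(U_s(4s2^h-1)\bigr)=(2h+3)s-1
\]
further mistakes, by Fact~\ref{fact:d}. If $s=0$, the lower bound $(2h+3)s-1$ is trivial. In total,
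\[
M(j)\ge n_h+2hj-s-2 .
\]
From $4s\le R_i\le n_h-2(j-s)$ we get $s\le\lfloor n_h/2\rfloor-j$. Hence $M(j)\ge(2h+1)j+\lceil n_h/2\rceil-2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
If some $j_h$ lies in $[a,b]$, then Lemma~\ref{lem:low} with $j=j_h$ and Fact~\ref{fact:d} give (i).

Suppose none does. Since $n_L=1$, we have $j_L=0<a$. Let $t\ge0$ be least with $j_{t+1}<a$, and let $j\in[a,b]$.
\begin{itemize}[leftmargin=*]
\item If $4j\le n_t$, then $j\le n_{t+1}/2$, and Lemma~\ref{lem:low} at level $t+1$ gives $M(j)\ge F_t(j)-1$.
\item If $4j>n_t$, then $t\ge1$, because $4b\le n_0$. By minimality $j_t\ge a$, so $j_t>b\ge j$. Lemma~\ref{lem:high} at level $t$ gives the same bound.\qedhere
\end{itemize}
\end{proof}

\section{Implications for deterministic learners}\label{sec:impl}

It remains to see how well one function $F_t$ can follow $d_j$ over a range.

\begin{proof}[Proof of Theorem~\ref{thm:det}(b)]
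Put $b=6a$. We may assume case (ii) of Theorem~\ref{thm:dich}. If $n_{t+2}\ge3a$, then
\[
M(a)-d_a\ge F_t(a)-F_{t+1}(a)-1\ge n_{t+2}-2a-1\ge a-1 .
\]
Otherwise $n_{t+1}\le b-1$, and $t\ge1$ because $n_2\ge b$. Then
\[
M(b)-d_b\ge F_t(b)-F_{t-1}(b)-1\ge2b-n_{t+1}-2\ge b-1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:range}]
We have $\lceil n_t/2\rceil=\lfloor2\mu_t+\frac12\rfloor$ and $\mu_{g-1}-\mu_g=\mu_g$. So for $s<t$,
\begin{equation}\label{eq:diff}
\Bigl|F_t(j)-F_s(j)-\sum_{g=s+1}^{t}2(j-\mu_g)\Bigr|<1 .
\end{equation}
Let $w=2ab/(a+b)$ and $c'=2(b-a)/(a+b)$. Then $2(w-a)=c'a$ and $2(b-w)=c'b$. By convexity, $2|j-w|\le c'j$ on $[a,b]$.

\emph{Upper bound.} If $c=1$, use Theorem~\ref{thm:det}(a). Otherwise $c=c'$ and $b<3a$, so $b/2\le w\le2a$. Use the pairing learner of the largest depth $t$ with $\mu_t>w$, or of depth $t=0$ if there is none. Let $j\in[a,b]$ and apply \eqref{eq:diff}.
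\begin{itemize}[leftmargin=*]
\item For $s<t$, the term $2(j-\mu_t)$ is at most $cj$. The other terms are negative, since there $\mu_g>2w\ge b$.
\item For $s>t$, we have $F_t(j)-F_s(j)<1+\sum_{g=t+1}^s2(\mu_g-j)$. The first term of the sum is at most $cj$. The others are at most $0$, since there $\mu_g\le w/2\le a$.
\end{itemize}
So $M(j)\le F_s(j)+cj+1$ for every $s$. Also $M(j)\le m$, and Fact~\ref{fact:d} gives the claim.

\emph{Lower bound.} Take $x=\lceil2^{h+2}w\rceil$, with $h\ge1$ so large that $x\ge4b$. Then $w\le\mu_h<w+\frac12$. Case (i) of Theorem~\ref{thm:dich} gives the claim directly. In case (ii), drop the nonnegative terms with $g\ne h$ from \eqref{eq:diff} to get
\[
F_t(a)-F_h(a)\ge c'a-1\quad\text{if }t<h,\qquad F_t(b)-F_{h-1}(b)\ge c'b-2\quad\text{if }t\ge h .
\]
Hence $M(j)-d_j\ge cj-3$ at $j=a$ or at $j=b$.
\end{proof}

\section{The randomised Littlestone dimension}\label{sec:rl}

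\subsection{From learners to random labels}

A \emph{strategy} is a decision tree that queries distinct points and then stops. We run it with independent fair labels. Let $T$ be the number of queries and $J$ the final number of runs of ones. The strategy is \emph{$b$-bounded} if $J\le b$ on every branch, that is, if $U_b(m)$ shatters it. By the definition of $\RL$ in \cite{fhmm}, $\rho_b$ is the maximum of $\E T/2$ over $b$-bounded strategies.

\begin{lemma}\label{lem:dual}
Let $\phi:\{0,\dots,b\}\to\mathbb R$ be nondecreasing. If $\E[T/2-\phi(J)]\le0$ for every $b$-bounded strategy, then some randomised learner has $M(j)\le\phi(j)$ for all $j\le b$.
\end{lemma}
\begin{proof}
Call a partial labelling $\sigma$ \emph{feasible} if $J(\sigma)\le b$. For such $\sigma$, let $V(\sigma)$ be the maximum of $\E[T/2-\phi(J)]$ over $b$-bounded strategies started from $\sigma$. Initially $V\le0$. Stopping at once shows that $V(\sigma)\ge-\phi(J(\sigma))$.

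Let $\sigma_0,\sigma_1$ be the two extensions of $\sigma$ to the point presented. If $\sigma_y$ is feasible, then $\Delta_y=V(\sigma)-V(\sigma_y)\ge0$. Indeed, a strategy for $\sigma_y$ can be run from $\sigma$, and omitting a label cannot increase $J$.

If only one extension is feasible, the learner predicts its label. If both are, querying the point first shows that $\Delta_0+\Delta_1\ge1$, and the learner predicts $p=\min(1,\Delta_0)$. In each case $|p-y|\le\Delta_y$. Summing over the rounds, the total is at most $\phi(J(\sigma))$ for the final labelling $\sigma$.
\end{proof}

\subsection{Randomly shifted blocks}

Let $\xi$ be uniform on $\{0,\dots,2^{L+1}-1\}$ and independent of the labels. The strategy does not see $\xi$. For $0\le h\le L+1$, the \emph{$h$-blocks} are the nonempty fibres of
\[
z\mapsto\lfloor(z+\xi)/2^h\rfloor\qquad\text{on }\{0,\dots,x\}.
\]
Their number is $X_h+1$, where $X_h=\lfloor(x+(\xi\bmod2^h))/2^h\rfloor$ has, for $h\le L$, the law given in the introduction. The $0$-blocks are single points, and each $(L+1)$-block contains $0$ or $x$. An $(h+1)$-block consists of one $h$-block or of two adjacent ones, called \emph{siblings}.

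A block is \emph{marked} once it contains a labelled point, and its \emph{mark} is the first label it receives. The end blocks have mark $0$ from the start. Let $D_h$ count the pairs of adjacent $h$-blocks that are both marked, with different marks, when the strategy stops.

\begin{lemma}[Counting identity]\label{lem:blocks}
For every strategy,
\[
\E T=\sum_{h=0}^L\E D_h .
\]
Moreover, on an extension of the probability space there are random variables $J_h$, distributed as $Z_{X_h}$, with $D_h\le2\min(J,J_h)$.
\end{lemma}
\begin{proof}
\emph{Averaging over the labels.} Fix $\xi$. For each query there is exactly one $h\in\{0,\dots,L\}$ such that, just before the query, its $h$-block is unmarked and its $(h+1)$-block is marked. Call it an $h$-query. Its $h$-block has a marked sibling, and the new mark differs from that of the sibling with conditional probability $\frac12$. Every pair of siblings with different marks arises in this way from exactly one $h$-query, the one that marks the second of them. So the expected number of $h$-queries is twice the expected number of such pairs.

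\emph{Averaging over the shift.} Now fix the labels and $\xi\bmod2^h$. This determines the $h$-blocks, their marks and $D_h$. Two adjacent $h$-blocks are siblings for exactly one value of the binary digit of $\xi$ of weight $2^h$. So the conditional expected number of sibling pairs with different marks is $D_h/2$. The expected number of $h$-queries is therefore $\E D_h$, and we sum over $h$.

\emph{The bounds.} The marks are the labels of an increasing sequence of points, so $D_h\le2J$. After the strategy stops, label the remaining points from left to right with fair coins. Given $\xi$, each of the $X_h-1$ inner $h$-blocks receives its mark from a fresh coin, so these marks are independent and fair. Let $J_h$ be their number of runs of ones. The completed sequence of marks changes $2J_h$ times, so $D_h\le2J_h$.
\end{proof}

\subsection{The greedy adversary}

As in \cite{dr}, let $\tl(\ell)=h+(\ell-2^h)/2^h$ for $2^h\le\ell\le2^{h+1}$. Call a cut $\ell=u+v$ of a gap \emph{balanced} if $u,v\in[2^{h-1},2^h]$ for some $h\ge1$. Cutting at a midpoint is balanced, and every balanced cut satisfies
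\begin{equation}\label{eq:bal}
\tl(u)+\tl(v)=2\tl(\ell)-2 .
\end{equation}

The \emph{greedy order} queries all points in stages $h=L,\dots,1$, regardless of the labels. Stage $h$ starts with $n_h-1$ gaps of length $2^h$, followed by one of length $2^h+e$, where $e=x\bmod2^h$. It first cuts the last gap into lengths $2^{h-1}$ and $2^{h-1}+e$ if $e<2^{h-1}$, and into $2^h$ and $e$ otherwise. It then bisects every gap of length $2^h$. This produces the starting position of the next stage, and all cuts are balanced.

Let $\ell_i$ be the length cut by the $i$-th query. Then
\begin{equation}\label{eq:levels}
\tl(\ell_i)=\sum_{g=0}^L\Pr[X_g>i].
\end{equation}
To see this, let the query belong to stage $h$, so that $n_h\le i<n_{h-1}$. Each $g<h$ contributes $1$. Each $g>h$ contributes $0$, since $X_g\le n_g+1\le n_h$. The term $g=h$ is $e/2^h$ if $i=n_h$ and $0$ otherwise, which equals $\tl(\ell_i)-h$.

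From now on we realise $Z_i$ as the number of runs of ones after $i-1$ greedy queries. Thus $0=Z_1\le\dots\le Z_x$, with steps of $0$ or $1$. Let $\tau\in\{1,\dots,x\}$ be a stopping time, meaning that the first $i-1$ labels decide whether $\tau=i$. The strategy $S_\tau$ makes the first $\tau-1$ greedy queries. It then queries midpoints of mixed gaps until all mixed gaps have length $1$.

\begin{lemma}\label{lem:greedy}
The strategy $S_\tau$ has $J=Z_\tau$. With each $X_h$ independent of the labels,
\[
\E T/2=\sum_{h=0}^L\E\min(Z_\tau,Z_{X_h}).
\]
\end{lemma}
\begin{proof}
Let $G$ be the number of queries made so far plus the sum of $\tl(\ell)$ over the lengths of the mixed gaps. It starts at $0$ and ends at $T$. By \eqref{eq:bal}, a balanced cut of a mixed gap leaves $G$ unchanged in conditional expectation, and it does not change $J$. A balanced cut of a plain gap of length $\ell$ raises $G$ by $\tl(\ell)$ and $J$ by $\frac12$, both in conditional expectation. Hence, by \eqref{eq:levels},
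\[
\E T/2=\E\sum_{i<\tau}\tl(\ell_i)(Z_{i+1}-Z_i)=\sum_{h=0}^L\E\sum_{i<\min(\tau,X_h)}(Z_{i+1}-Z_i)=\sum_{h=0}^L\E Z_{\min(\tau,X_h)} .
\]
The claim follows because $Z$ is nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rl}]
\emph{Upper bound.} By Lemma~\ref{lem:blocks}, a $j$-bounded strategy has $\E T/2\le\sum_h\E\min(j,J_h)$.

\emph{Lower bound.} Let $\tau$ be the first $i$ with $Z_i=j$, or $x$ if there is none. Then $S_\tau$ is $j$-bounded and $\min(Z_\tau,Z_{X_h})=\min(j,Z_{X_h})$. Apply Lemma~\ref{lem:greedy}.
\end{proof}

\begin{remark}[The greedy conjecture]\label{rem:conj}
For $j=1$ the formula reads $\rho_1=\sum_h\E[1-2^{1-X_h}]$, which is the number $R(m+1)$ of \cite[Lemma~29]{dr}. Conjecture~31 of \cite{dr} also covers positions with several plain gaps, of lengths $x_1,\dots,x_k$, and only zero labels. It says that always cutting a longest gap by the rule above is optimal for one interval. If the lengths cut are $\ell_1,\ell_2,\dots$, this play has value $\sum_i2^{-i}\tl(\ell_i)$.

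Our proof gives this too. Form the blocks separately in each gap, measuring from its left end, with one common $\xi$ and with $L=\lfloor\lg\max_qx_q\rfloor$. Let $I_h$ be the total number of inner $h$-blocks. Lemma~\ref{lem:blocks} holds with the same proof, and it bounds the randomised dimension of the position by
\[
\sum_h\E[1-2^{-I_h}]=\sum_i2^{-i}\sum_h\Pr[I_h\ge i].
\]
The number of cuts before stage $h$ is $C_h=\sum_q(\lfloor x_q/2^h\rfloor-1)^+$. Let $C_h<i\le C_{h-1}$. As in \eqref{eq:levels}, $I_g\ge i$ for $g<h$ and $I_g<i$ for $g>h$. Because the shift is common, $\Pr[I_h\ge i]$ is the $(i-C_h)$-th largest fractional part of $x_q/2^h$ among the gaps with $x_q\ge2^h$, or $0$ if there are too few. This equals $\tl(\ell_i)-h$. So the inner sum is $\tl(\ell_i)$, and the upper bound is the greedy value.
\end{remark}

\section{The price of adaptation for randomised learners}\label{sec:price}

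\subsection{A known range}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
\emph{Upper bound.} Take a $b$-bounded strategy and put $K=\max(J,a)$. Lemma~\ref{lem:blocks} and Theorem~\ref{thm:rl} give
\[
\E[T/2-\rho_K]\le\sum_{h=0}^L\sum_{r=1}^b\E\bigl[\mathbf1[K\ge r]\,(\mathbf1[J_h\ge r]-p_{h,r})\bigr].
\]
The terms with $r\le a$ vanish. Every other term is at most $\E(\mathbf1[J_h\ge r]-p_{h,r})^+=p_{h,r}(1-p_{h,r})$. Apply Lemma~\ref{lem:dual} with $\phi(j)=\rho_{\max(j,a)}+\sum_h\gamma_h$.

\emph{Lower bound.} Fix $h$, and draw a copy $X'$ of $X_h$ independent of everything else. Let $\tau$ be the first $i$ such that either $Z_i=b$, or $i\ge X'$ and $Z_i\ge a$. Put $\tau=x$ if there is none. Then
\[
Z_\tau=\min(K,Z_x),\qquad\text{where now } K=\min(b,\max(a,Z_{X'})).
\]
Let a learner have $M(j)\le\rho_j+c$ on $[a,b]$. Against $S_\tau$ its total is at most $\rho_K+c$ on every branch. Its mean total is $\E T/2$, since the labels are fair. By Lemma~\ref{lem:greedy} and Theorem~\ref{thm:rl},
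\[
c\ge\E T/2-\E\rho_K=\sum_{g=0}^L\sum_{r=a+1}^b\Bigl(\Pr[Z_{X'}\ge r,\ Z_{X_g}\ge r]-p_{h,r}\,p_{g,r}\Bigr).
\]
Given $X'$ and $X_g$, the two events are nested, so their joint probability is at least the product of their probabilities. Since $X'$ and $X_g$ are independent, every term is nonnegative. Keep only $g=h$. These terms sum to at least
\[
\gamma_h-\E\bigl[Z_{X_h}-Z_{\min(X',X_h)}\bigr]\ge\gamma_h-\tfrac12\Pr[X'<X_h]\ge\gamma_h-\tfrac18,
\]
because $X_h-X'\le1$ and one query raises $Z$ by at most $\frac12$ in expectation.

\emph{Asymptotics.} The variable $2Z_n$ is a $\mathrm{Binomial}(n-1,\frac12)$ variable rounded up to an even number. For $g\ne h$, the distance from $\mu_g$ to $[a,b]$ is eventually at least a fixed fraction of $\max(\mu_g,\mu_h)$. Hoeffding's inequality then gives
\[
\gamma_g\le2b\exp\bigl(-\varepsilon\,2^{|g-h|}\mu_h\bigr),
\]
where $\varepsilon>0$ depends only on $\theta_1$ and $\theta_2$. So $\sum_{g\ne h}\gamma_g\to0$. If $\theta_2<1$, the same estimate covers $g=h$, and $0\le\Pi(a,b)\to0$.

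If $\theta_1<1<\theta_2$, Hoeffding's inequality shows that extending the sum $\gamma_h$ to all $r\ge1$ changes it by $o(1)$. The extended sum is $\E(Z-Z')^+$ for independent copies $Z,Z'$ of $Z_{X_h}$. Their difference is centred and asymptotically normal, with variance $(1+o(1))\mu_h/2$. The variance bound gives uniform integrability after scaling. Hence $\gamma_h\sim\sqrt{\mu_h/2}\,/\sqrt{2\pi}=\sqrt{\mu_h/(4\pi)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}(b)]
Apply Theorem~\ref{thm:window} with $a=\lceil0.99\mu_h\rceil$ and $b=\lfloor1.01\mu_h\rfloor$, and note that $1/\sqrt{4.04\pi}>0.28$.
\end{proof}

\subsection{No information about $j$}

On the full range of $j$, Theorem~\ref{thm:window} gives an overhead of order $\sqrt m$. To reach $\sqrt j$ we show that a level with many blocks fluctuates little until many intervals have been found.

\begin{proof}[Proof of Theorem~\ref{thm:rand}(a)]
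By Lemma~\ref{lem:dual} with $b=m$, it suffices to show that $\E[T/2-\rho_J]\le12\,\E\sqrt J$ for every strategy. For real $y\ge0$ let
\[
q_n(y)=\E(y-Z_n)^+=y-\E\min(y,Z_n).
\]
The variable $J$ is independent of $\xi$, and $J\ge D_h/2$. So Lemma~\ref{lem:blocks} and Theorem~\ref{thm:rl} give
\begin{equation}\label{eq:q}
\E[T/2-\rho_J]\le\sum_{h=0}^L\E\,q_{X_h}(D_h/2).
\end{equation}
Condition on $\xi$, fix $h$, and write $n=X_h$ and $Y=D_h/2$. If $n=1$, then $Y=0$ and the level contributes nothing. Assume $n\ge2$.

\emph{Step 1: a second moment.} Among the pairs of adjacent marked $h$-blocks, let $W$ be the number with different marks minus the number with equal marks. It starts at $0$ and changes only when an $h$-block is marked. If that block has a marked neighbour, there are three cases.
\begin{itemize}[leftmargin=*]
\item One marked neighbour: $W$ changes by $\pm1$, and $D_h$ rises by $\frac12$ in expectation.
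\item Two neighbours with equal marks: $W$ changes by $\pm2$, and $D_h$ rises by $1$ in expectation.
\item Two neighbours with different marks: $W$ is unchanged, and $D_h$ rises by $1$.
\end{itemize}
The signs are fair, so $W$ is a martingale, and at the end $\E W^2\le4\E D_h=8\E Y$. There are $n$ adjacent pairs in all, so $2D_h\le n+W$, that is, $Y-n/4\le W/4$. By the Cauchy--Schwarz and Markov inequalities,
\[
\E(Y-n/4)^+\le\sqrt{\frac{\E W^2}{16}\,\Pr[Y>n/4]}\le\sqrt{\frac{\E Y}2\cdot\frac{4\E Y}n}=\frac{\E Y}{\sqrt{n/2}} .
\]

\emph{Step 2: one level.} The variable $2Z_n$ is a sum of $n$ fair indicators of a label change. They are pairwise independent if $n\ge3$ and equal if $n=2$. Thus $\E Z_n=n/4$ and $\operatorname{Var}Z_n\le n/8$, which gives
\[
q_n(n/4)=\tfrac12\E|Z_n-n/4|\le\tfrac12\sqrt{n/8}.
\]
The function $q_n$ is convex and $1$-Lipschitz, with $q_n(0)=0$. Hence $q_n(y)\le(4y/n)\,q_n(n/4)+(y-n/4)^+$. Using Step 1 and $Y\le\min(J,n/2)$,
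\[
\E q_n(Y)\le\frac32\cdot\frac{\E Y}{\sqrt{n/2}}\le\frac32\,\E\frac{\min(J,n/2)}{\sqrt{n/2}} .
\]

\emph{Step 3: all levels.} The last ratio is $0$ if $J=0$, and otherwise it equals $\sqrt J\,2^{-|\lg(n/2)-\lg J|/2}$. We have $\lg(X_h/2)\in[L-h-1,L-h]$, so different levels use different unit intervals. Set aside one unit interval with integer ends that contains $\lg J$. On each side of it, the others are at distance at least $0,1,2,\dots$ from $\lg J$. The ratios therefore sum to at most
\[
\Bigl(1+\frac2{1-2^{-1/2}}\Bigr)\sqrt J\le8\sqrt J .
\]
Substituting in \eqref{eq:q} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conc}

Not knowing the number of intervals costs a deterministic learner one mistake per interval, and the nearest-neighbour rule attains this price. A promise $a\le j\le b$ lowers the worst-case price per interval only when $b<3a$, and a pairing learner of fixed depth then attains the lower price. For randomised learners the benchmark is an explicit sum over dyadic scales, attained for every $j$ by the same greedy order, and the worst-case price of adaptation is $\Theta(\sqrt j)$.

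\subsection{Limitations and open problems}

The proofs have not been machine-checked. Three questions remain.
\begin{enumerate}[label=(\arabic*)]
\item The best constant in Theorem~\ref{thm:rand}(a) lies between $1/\sqrt{4\pi}$ and $12$. We have the leading constant only on ranges that contain a single $\mu_h$. What is it on the full range?
\item The learner of Lemma~\ref{lem:dual} is defined by backward induction. Can a learner with $O(\log m)$ time per round achieve $\rho_j+O(\sqrt j)$?
\item A learner in case (i) of Theorem~\ref{thm:dich} pays the full price at one value of $j$ but may pay less at others. Which sequences $(M(j))_{j\ge1}$ can a deterministic learner achieve?
\end{enumerate}

\end{document}
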